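# Learning Within an Instance Without Chaining

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main revenue guarantee for the learning-within-an-instance mechanism of Balcan, Prasad, and Sandholm. The hard part of that guarantee is an error term of order $\sqrt{D/N}$, with no logarithmic factor, for $N$ learning groups and an auction class of pseudodimension $D$. Existing derivations obtain it from a packing bound and a chaining argument. We replace both by one *thinning inequality*: keeping a random sixteenth of the learning groups, each with four times its weight, barely lowers the Rademacher average. The inequality follows from a calculation in one real variable. We use only the Sauer–Shelah lemma and McDiarmid's inequality without proof. We recover the guarantee at full strength, with better constants and fewer learning groups.

## 1 Introduction

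A seller in a limited-supply *combinatorial auction* must divide $m$ items among a set $S$ of bidders who have values for bundles. A seller with no prior on those values can use the bids of some bidders to choose the auction offered to the others. The *learning-within-an-instance (LWI) mechanism* of Balcan, Prasad, and Sandholm [2021], henceforth BPS, does this by maximizing average revenue over $N$ random groups of non-participating bidders.

The main theorem of BPS bounds the revenue lost by learning the auction in this way. Its difficulty lies in a cited result: a class of pseudodimension $D$ has Rademacher complexity $O(\sqrt{D/N})$. A union bound gives only $O(\sqrt{D\ln(N/D)/N})$, which is too weak. The usual way to remove the logarithm is to put a metric on the class, bound its packing numbers, build nets at a sequence of radii, and decompose each function along a chain of net points.

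In this paper we instead compare the sample with a random subsample. After rescaling, the two Rademacher sums have the same variance, so the comparison costs only a fourth-order term. That cost is small enough to absorb the logarithm. We repeat until the subsample has about $D$ points, where the trivial bound has the right order.

### 1.1 Setup and the Mechanism

Let $\mathcal M$ be a class of auctions, let $\mathsf{Rev}_M(T)$ be the revenue of $M$ on bidders $T\subseteq S$, and let $W(S)>0$ be the optimal welfare. As in the analysis of BPS, revenues lie in $[0,W(S)]$. This holds for all individually rational auctions with nonnegative payments. Put
$$f_M(T)=\mathsf{Rev}_M(T)/W(S)\in[0,1].$$
The notation $J\sim_p I$ means that $J$ keeps each element of $I$ independently with probability $p$.

**LWI** (parameters $p,q,N$)

1. Sample the participants $S_{par}\sim_p S$.
2. Sample independent learning groups $S_1,\dots,S_N\sim_q S\setminus S_{par}$.
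3. Let $\widehat M$ be any maximizer of $\sum_t\mathsf{Rev}_M(S_t)$ over $\mathcal M$.
4. Run $\widehat M$ on $S_{par}$.

We fix $S_{par}$ throughout, so all guarantees are over the draw in step 2.

### 1.2 Summary of Contributions

In Section 2 we state the guarantees. Theorem 2 strengthens the result that BPS call their main guarantee. Theorem 1 and Corollary 1 strengthen the general bounds from which they derive it. These three results keep their original numbers.

In Section 3 we prove the Rademacher bound by thinning. This is the new part of the argument. It uses no metric, packing bound, net, chain, or sub-Gaussian maximal inequality. What remains of the multiscale nature of chaining is one scalar recurrence over sample sizes.

The other steps are standard. Appendix A proves them in full, including the pseudodimension bound that BPS cite. We assume no result of BPS.

### 1.3 Additional Related Research

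Vapnik and Chervonenkis [1971] proved uniform convergence with the extra logarithm. The optimal rate comes from chaining and packing bounds [Dudley, 1978; Talagrand, 1994; Haussler, 1995]. The simplest earlier proofs we know are the textbook argument [Devroye and Lugosi, 2001] and the elementary treatment of Csikós and Mustafa [2022]. Both start from the Sauer–Shelah lemma, as we do, and then prove a packing bound and chain through nets. Recent work takes the same route [Alon *et al.*, 2026; Mathiasen *et al.*, 2026]. Mathiasen et al. record that the textbook argument gives the constant 30 (in our normalization) where our Theorem 3 gives 9.

Our proof combines two existing ideas. The first is the replacement method of Lindeberg [1922] applied to a log-sum-exp approximation of a maximum, as in Chatterjee [2005]. Related comparisons appear in Carmona and Hu [2006], Chernozhukov et al. [2014], and Sharma [2023]. Our Lemma 1 is a case of this method in which each replacement can be computed explicitly. The second idea is to shrink a sample repeatedly, so that the Sauer–Shelah bound improves at each step [Matoušek *et al.*, 1993]. Csikós and Mustafa use a random version of it to obtain the bound with the logarithm, which they then remove by chaining. We show that the two ideas together make chaining unnecessary. We know of no earlier proof along these lines.

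The counting argument in Lemma 2 is that of Balcan et al. [2018], with slightly sharper arithmetic.

## 2 Main Guarantees

The guarantees involve three quantities. With $S_0\sim_q S\setminus S_{par}$ and independent uniform signs $\sigma_t\in\{-1,1\}$, define
$$L=\sup_{M\in\mathcal M}f_M(S_{par}),\qquad 
\tau=\sup_{M\in\mathcal M}\big|\mathsf{Rev}_M(S_{par})-\mathbf E\,\mathsf{Rev}_M(S_0)\big|,$$
$$R=\mathbf E\sup_{M\in\mathcal M}\frac1N\sum_{t=1}^N\sigma_tf_M(S_t).$$
These are the market-shrinkage term $L_{\mathcal M}(S_{par})$, the *partition discrepancy* $\tau_{\mathcal M}(q,S_{par})$, and the expected Rademacher complexity. We measure $R$ in units of $W(S)$. The appendix of BPS omits this normalization, but their Theorem 1(a), which multiplies $R$ by $W(S)$, needs it to be independent of the unit of money.

The *pseudodimension* $\mathrm{Pdim}(\mathcal M)$ is the largest $k$ for which some bidder sets $T_1,\dots,T_k$ and thresholds $\rho_1,\dots,\rho_k$ make $(\mathbf 1[\mathsf{Rev}_M(T_t)\ge\rho_t])_{t\le k}$ take all $2^k$ values as $M$ varies.

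**Theorem 1.** *For $0<\delta<1$, with probability at least $1-\delta$, LWI satisfies*

*(a)* $\ \mathsf{Rev}_{\widehat M}(S_{par})\ge W(S)\big(L-2R-\sqrt{2\ln(1/\delta)/N}\big)-2\tau$, *and*

*(b)* $\ \mathsf{Rev}_{\widehat M}(S_{par})\ge W(S)\big(L-18\sqrt{\mathrm{Pdim}(\mathcal M)/N}-\sqrt{2\ln(1/\delta)/N}\big)-2\tau$.

*Proof sketch.* Symmetrization and McDiarmid's inequality show that $\widehat M$ is nearly optimal for a random learning group. Transferring this to $S_{par}$ costs $2\tau$, which gives (a). Section 3 bounds $R$, which gives (b). The full proof is in Appendix A. □

**Corollary 1.** *Let $\varepsilon>0$. If $N\ge326\,(\mathrm{Pdim}(\mathcal M)+\ln(1/\delta))/\varepsilon^2$, then with probability at least $1-\delta$,*
$$\mathsf{Rev}_{\widehat M}(S_{par})\ge W(S)(L-\varepsilon)-2\tau.$$

For integers $d,h\ge1$, the class $\mathcal M$ is *$(d,h)$-delineable* [Balcan *et al.*, 2018] if its auctions are indexed by vectors $\theta\in\mathbb R^d$ and, for each bidder set, revenue is affine in $\theta$ on every cell of some arrangement of at most $h$ hyperplanes.

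The original definition leaves parameters on the hyperplanes implicit. Some convention is needed, since otherwise an arbitrary class could be hidden there. We put two parameters in the same cell if they have the same position (above, on, or below) relative to every hyperplane. This covers excluding the boundary parameters, assigning each hyperplane to one of its sides, and breaking ties by a fixed priority.

**Theorem 2.** *Let $\mathcal M$ be $(d,h)$-delineable. If $N\ge326\,(9d\ln(4h)+\ln(1/\delta))/\varepsilon^2$, then with probability at least $1-\delta$,*
$$\mathsf{Rev}_{\widehat M}(S_{par})\ge W(S)(L-\varepsilon)-2\tau.$$

*Proof sketch.* Counting cells gives $\mathrm{Pdim}(\mathcal M)\le9d\ln(4h)$, so Corollary 1 applies. The count is in Appendix A. □

**Remark.** These statements imply those of BPS, which have confidence $1-2\delta$ and so concern only $\delta<1/2$. Their Theorem 1 has 4 and 240 in place of our 2 and 18. Their Corollary 1 and Theorem 2 require $N\ge480^2D\ln(1/\delta)/\varepsilon^2$, with $D=\mathrm{Pdim}(\mathcal M)$ and $D=9d\ln(4dh)$, respectively. Such an $N$ meets our requirement, because $D+\ln(1/\delta)\le3D\ln(1/\delta)$ for $D\ge1$ and $\delta<1/2$. If the pseudodimension is zero, all auctions have the same revenue and there is nothing to prove.

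## 3 Bounding Rademacher Complexity by Thinning

We first treat binary vectors. Fix a nonempty $A\subseteq\{0,1\}^N$. For $I\subseteq[N]=\{1,\dots,N\}$, let $A_I$ be the set of restrictions to $I$ of vectors in $A$, and let
$$r(I)=\mathbf E_\sigma\max_{a\in A}\sum_{t\in I}\sigma_ta_t.$$

### 3.1 The Thinning Inequality

**Lemma 1.** *For every $I\subseteq[N]$ and $0<\beta\le1$,*
$$r(I)\le4\mathop{\mathbf E}_{J\sim_{1/16}I}r(J)+\frac{\ln|A_I|}{\beta}+\frac{\beta^3|I|}{3}.$$

*Proof.* For $x\in\mathbb R^I$, let $F(x)=\ln\sum_{a\in A_I}e^{\langle x,a\rangle}$. Then
$$\max_{a\in A_I}\langle x,a\rangle\le F(x)\le\max_{a\in A_I}\langle x,a\rangle+\ln|A_I|.$$
Draw $J$ independently of $\sigma$ and put $\xi_t=4\sigma_t\mathbf 1[t\in J]$. It suffices to show that
$$\mathbf E\,F(\beta\sigma)\le\mathbf E\,F(\beta\xi)+\beta^4|I|/3.$$

Replace $\sigma_t$ by $\xi_t$ one coordinate at a time. At step $t$, condition on the other coordinates, which are independent of $(\sigma_t,\xi_t)$. Since $a_t\in\{0,1\}$, as a function of $y=x_t$ we have $F=C+\ln(1-w+we^y)$ for some $C\in\mathbb R$ and $w\in[0,1]$. The average of its values at $y$ and $-y$ is
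$$C+\tfrac12\ln\big(1+2w(1-w)(\cosh y-1)\big).$$
Let $z=2w(1-w)(\cosh\beta-1)$. The power series of $\cosh$ gives
$$\cosh4\beta-1\ge16(\cosh\beta-1),\qquad 0\le z\le\tfrac12(\cosh1-1)\beta^2\le0.28\beta^2.$$
Before the replacement, $y=\pm\beta$. After it, $y=\pm4\beta$ with total probability $1/16$, and $y=0$ otherwise. Since $v-v^2/2\le\ln(1+v)\le v$ for $v\ge0$, the expectation of $F$ drops by at most
$$\frac{\ln(1+z)}2-\frac{\ln(1+16z)}{32}\le\frac z2-\frac{16z-128z^2}{32}=4z^2\le\frac{\beta^4}3.$$
Summing over $t\in I$ completes the proof. □

### 3.2 Repeated Thinning

The *VC dimension* of $A$ is the largest $|I|$ with $A_I=\{0,1\}^I$. The Sauer–Shelah lemma [Sauer, 1972; Shelah, 1972] states that if this dimension is at most $D$, then $|A_I|\le\sum_{i=0}^D\binom{|I|}{i}$ for all $I$. For any $\lambda\ge1$ this sum is at most $\lambda^D(1+1/\lambda)^{|I|}$, so
$$\ln|A_I|\le D\ln\lambda+|I|/\lambda.\tag{1}$$

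**Theorem 3.** *If $A$ has VC dimension at most $D$, then $r([N])\le9\sqrt{DN}$.*

*Proof.* If $D=0$, then $A$ is a single vector and $r([N])=0$. Otherwise let $s_0=(N/D)^{1/4}$. For $0<s\le s_0$, let $I_s$ keep each element of $[N]$ independently with probability $(s/s_0)^4$, so that $\mathbf E|I_s|=Ds^4$. Define
$$u(s)=\frac{\mathbf E\,r(I_s)}{Ds^2}.$$
We must show that $u(s_0)\le9$.

Counting the positive signs gives $r(I)\le|I|/2$. Hence $u(s)\le s^2/2\le2$ when $s<2$.

When $s\ge2$, apply Lemma 1 to $I_s$ with $\beta=1/s$, and use (1) with $\lambda=s^4$. A random sixteenth of $I_s$ is distributed as $I_{s/2}$, so
$$\mathbf E\,r(I_s)\le4\,\mathbf E\,r(I_{s/2})+Ds(4\ln s+1)+Ds/3.$$
Dividing by $Ds^2$ gives
$$u(s)\le u(s/2)+\frac{4\ln s+4/3}{s}.\tag{2}$$
The last term is decreasing for $s\ge2$, because $\ln2>2/3$.

Starting from $s_0$, apply (2) until the argument is below 2. The values of $s$ used, listed from smallest to largest, are at least $2,4,8,\dots$. Therefore
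$$u(s_0)\le2+\sum_{j\ge1}\frac{4j\ln2+4/3}{2^j}=2+8\ln2+\frac43<9.\qquad\square$$

### 3.3 From Binary Vectors to Revenues

Real values reduce to binary ones by the standard device of averaging over thresholds.

**Corollary 2.** $R\le9\sqrt{\mathrm{Pdim}(\mathcal M)/N}$.

*Proof.* Fix $S_1,\dots,S_N$ and a positive integer $K$. Let $U_1,\dots,U_N$ be independent and uniform on $\{1/K,2/K,\dots,1\}$. For every outcome $U$, the set
$$A(U)=\big\{(\mathbf 1[f_M(S_t)\ge U_t])_{t\le N}:M\in\mathcal M\big\}$$
has VC dimension at most $\mathrm{Pdim}(\mathcal M)$, by definition. The mean of $\mathbf 1[f_M(S_t)\ge U_t]$ is within $1/K$ of $f_M(S_t)$. So for every $\sigma$,
$$\sup_M\sum_t\sigma_tf_M(S_t)\le\frac NK+\mathbf E_U\max_{a\in A(U)}\sum_t\sigma_ta_t.$$
Average over $\sigma$, apply Theorem 3, and let $K\to\infty$. Then divide by $N$ and average over the learning groups. □

## 4 Conclusions and Future Research

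We proved the main guarantee for LWI with a one-variable inequality in place of packing bounds and chaining. Section 3 uses nothing about auctions, so it also gives a short proof of the optimal Rademacher bound for any $[0,1]$-valued class of finite pseudodimension.

Two questions remain. First, BPS bound partition discrepancy itself by a separate covering argument, which we have not revisited. Thinning the set of bidders might offer another approach, although revenue is not a sum of independent contributions from bidders. Second, we did not optimize the thinning rate or the choice of $\beta$, and it would be interesting to know how small a constant the method can give in Theorem 3.

## References

[Alon *et al.*, 2026] Noga Alon, Steve Hanneke, Shay Moran, and Tom Waknine. Uniform convergence at optimal rate and scale. arXiv:2610.24336, 2026.

[Balcan *et al.*, 2018] Maria-Florina Balcan, Tuomas Sandholm, and Ellen Vitercik. A general theory of sample complexity for multi-item profit maximization. In *EC*, 2018.

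[Balcan *et al.*, 2021] Maria-Florina Balcan, Siddharth Prasad, and Tuomas Sandholm. Learning within an instance for designing high-revenue combinatorial auctions. In *IJCAI*, 2021.

[Carmona and Hu, 2006] Philippe Carmona and Yueyun Hu. Universality in Sherrington–Kirkpatrick's spin glass model. *Annales de l'Institut Henri Poincaré (B)*, 2006.

[Chatterjee, 2005] Sourav Chatterjee. A simple invariance theorem. arXiv:math/0508213, 2005.

[Chernozhukov *et al.*, 2014] Victor Chernozhukov, Denis Chetverikov, and Kengo Kato. Gaussian approximation of suprema of empirical processes. *Annals of Statistics*, 2014.

[Csikós and Mustafa, 2022] Mónika Csikós and Nabil H. Mustafa. Optimal approximations made easy. *Information Processing Letters*, 2022.

[Devroye and Lugosi, 2001] Luc Devroye and Gábor Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

[Dudley, 1978] Richard M. Dudley. Central limit theorems for empirical measures. *Annals of Probability*, 1978.

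[Haussler, 1995] David Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Comb. Theory, Ser. A*, 1995.

[Lindeberg, 1922] Jarl W. Lindeberg. Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. *Mathematische Zeitschrift*, 1922.

[Mathiasen *et al.*, 2026] Markus Engelund Mathiasen, Jian Qian, and Nikita Zhivotovskiy. An optimal agnostic PAC algorithm. arXiv:2608.06363, 2026.

[Matoušek *et al.*, 1993] Jiří Matoušek, Emo Welzl, and Lorenz Wernisch. Discrepancy and approximations for bounded VC-dimension. *Combinatorica*, 1993.

[McDiarmid, 1989] Colin McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, 1989.

[Sauer, 1972] Norbert Sauer. On the density of families of sets. *J. Comb. Theory, Ser. A*, 1972.

[Sharma, 2023] Shivam Sharma. Dimension-free comparison estimates for suprema of some canonical processes. arXiv:2312.14308, 2023.

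[Shelah, 1972] Saharon Shelah. A combinatorial problem; stability and order for models and theories in infinitary languages. *Pacific Journal of Mathematics*, 1972.

[Talagrand, 1994] Michel Talagrand. Sharper bounds for Gaussian and empirical processes. *Annals of Probability*, 1994.

[Vapnik and Chervonenkis, 1971] Vladimir Vapnik and Alexey Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 1971.

## A Omitted results and proofs from Section 2

We use the inequality of McDiarmid [1989] in the following form. Suppose $Z$ is a function of $N$ independent variables, and changing any one of them changes $Z$ by at most $b$. Then $Z\le\mathbf EZ+b\sqrt{N\ln(1/\delta)/2}$ with probability at least $1-\delta$. The learning groups take finitely many values, so no measurability issues arise.

*Proof of Theorem 1.* Let $\mu(M)=\mathbf E\,f_M(S_0)$ and $\hat\mu(M)=\frac1N\sum_tf_M(S_t)$. With all suprema over $\mathcal M$, put
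$$Z=\sup(\hat\mu-\mu)+\sup\mu-\sup\hat\mu.$$
Since $\widehat M$ maximizes $\hat\mu$, we have $\mu(\widehat M)\ge\sup\mu-Z$. Using the definition of $\tau$ twice,
$$\begin{aligned}
\mathsf{Rev}_{\widehat M}(S_{par})&\ge W(S)\,\mu(\widehat M)-\tau\\
&\ge W(S)(\sup\mu-Z)-\tau\\
&\ge W(S)(L-Z)-2\tau.
\end{aligned}$$

It remains to bound $Z$. Let $S_1',\dots,S_N'$ be an independent copy of the learning groups. Since $\mathbf E\sup\hat\mu\ge\sup\mu$, Jensen's inequality gives
$$\mathbf EZ\le\mathbf E\sup(\hat\mu-\mu)\le\mathbf E\sup_M\frac1N\sum_t\big(f_M(S_t)-f_M(S_t')\big).$$
Exchanging $S_t$ with $S_t'$ preserves the joint distribution, so we may multiply the $t$-th summand by $\sigma_t$. Splitting the supremum in two then gives $\mathbf EZ\le2R$.

Changing one learning group changes $Z$ by at most $2/N$. By McDiarmid's inequality, $Z\le2R+\sqrt{2\ln(1/\delta)/N}$ with probability at least $1-\delta$. This proves (a), and (b) follows from Corollary 2. □

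*Proof of Corollary 1.* Let $D=\mathrm{Pdim}(\mathcal M)$. By Cauchy–Schwarz, the error in Theorem 1(b) satisfies
$$18\sqrt{D/N}+\sqrt{2\ln(1/\delta)/N}\le\sqrt{326\,(D+\ln(1/\delta))/N}\le\varepsilon.\qquad\square$$

**Lemma 2.** *If $\mathcal M$ is $(d,h)$-delineable, then $\mathrm{Pdim}(\mathcal M)\le9d\ln(4h)$.*

*Proof.* Let $c(k,d)$ be the largest number of cells, that is, sign patterns in $\{-,0,+\}^k$, produced by $k$ affine functions on $\mathbb R^d$. Then $c(0,d)=c(k,0)=1$.

Adding a constant function splits no cell. Cells are convex, so a nonconstant function splits only cells that meet its zero hyperplane, each into at most three parts. Hence
$$c(k,d)\le c(k-1,d)+2c(k-1,d-1).$$
By induction, $c(k,d)\le y^d(1+2/y)^k\le y^de^{2k/y}$ for every $y\ge1$.

Suppose $k$ bidder sets and thresholds give all $2^k$ patterns. Their at most $kh$ hyperplanes form at most $c(kh,d)$ cells. On each cell all $k$ revenues are affine, so comparing them with the thresholds gives at most $c(k,d)$ patterns. Taking $y=32h$ for the first count and $y=32$ for the second,
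$$2^k\le c(kh,d)\,c(k,d)\le(1024h)^de^{k/8}\le(4h)^{5d}e^{k/8}.$$
Since $\ln2-1/8>5/9$, this gives $k\le9d\ln(4h)$. □

*Proof of Theorem 2.* By Lemma 2, $N$ satisfies the hypothesis of Corollary 1. □
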